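# Nearly √n Separations between Kernel Functions in Large-Update Interior Point Algorithms with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one kernel function can be better than another on all linear optimization problems. We consider the generic primal-dual algorithm with a centered start, exact line search, a fixed update parameter and a fixed threshold $\tau\ge1$. The kernels are real-analytic sums of $(t^2-1)/2$ and a convex nonincreasing barrier term. For any two disjoint finite, or compact, families of such kernels, we construct problems with arbitrarily many variables $n$ on which every kernel of the first family needs $O(\log\log n)$ inner iterations per barrier update, while every kernel of the second needs $\Omega(\sqrt{n/\log n})$ for the first update. Thus no kernel in this class dominates another. For the trigonometric kernels of Fathi-Hafshejani and Peyghami, the gap is the largest possible up to logarithmic factors, and an arbitrarily small change of the kernel's parameter can produce it in either direction.

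**Keywords.** Kernel function, linear optimization, large-update methods, exact line search, lower bounds.

## 1. Introduction

We study primal-dual Interior Point Methods (IPMs) for the Linear Optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\}$$

and its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank.

Polynomial IPMs go back to Karmarkar [9]. Peng, Roos and Terlaky [11] replaced the logarithmic kernel by other kernel functions and obtained the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates. Bai, El Ghami and Roos [3] gave a general scheme for deriving such bounds. Many kernels now share the same bound, so they are usually compared by experiment; see [4, 6, 7]. In particular, Fathi-Hafshejani and Peyghami [6] introduced

$$\psi_p(t)=\frac{t^2-1}2-\int_1^t\exp\Big(5p\tan\frac{\pi(1-x)}{2+4x}\Big)dx,\qquad p\ge1. \tag{1}$$

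For fixed $p$, they proved a bound of $O(\sqrt n\log^2n)$ inner iterations per update. On their test problem, each of five values of $p$ needed fewer iterations than six other kernels.

Neither upper bounds nor experiments settle the underlying question: is one kernel at least as good as another, up to a moderate factor, on every problem? We answer it for the algorithm with exact line search, a fixed update parameter and a fixed threshold. We consider real-analytic kernels with growth term $(t^2-1)/2$ and a convex nonincreasing barrier term, a class that contains all kernels tested in [6].

Divide any finite set of these kernels into two groups. Theorem 6.2 gives problems on which the first group needs $O(\log\log n\,\log\frac n\varepsilon)$ iterations in total and the second needs $\Omega(\sqrt{n/\log n})$. The constants depend on the two groups and on the update parameter. The theorem also covers compact families. We deduce that no fixed number of sample problems suffices to tune $p$ for all distributions of problems.

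The closest earlier lower bound known to us is that of Todd and Ye [12]. They showed that classical long-step methods may need $\Omega(n^{1/3})$ steps to reduce the duality gap by a constant factor. The lower bounds in [1, 2, 5] use a central path with many turns, which slows down a whole class of methods at once. We need a problem that is hard for one kernel and easy for another, however close the two are, and we know of no earlier result of this kind. An analogous incomparability result for three iterative linear solvers is due to Nachtigal, Reddy and Trefethen [10].

Our construction has two parts. A subsystem with a fixed number of distinct variables uses the algorithm's own steps to compute Taylor coefficients of the kernel. It moves a linear function $Y$ substantially only for kernels of the second group. A row of "walls" then makes this motion slow. Blocking successive steps is in the spirit of [12]. The use of repeated constraints as weights comes from [5], and the self-dual form from [13].

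Section 2 fixes the setting, and Section 3 estimates the exact step size. Sections 4 and 5 build the two parts. Section 6 proves the iteration bounds, and Section 7 concludes.

Products and quotients of vectors are taken coordinatewise, and $\mathbf e$ is the all-one vector. A superscript $+$ marks a value after a step.

## 2. Preliminaries

Assume that $x=s=\mathbf e$ is feasible. Put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction of [3, 6] solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{2}$$

> **Algorithm 1.** Input: a kernel $\psi$, $\theta\in(0,1)$, $\tau\ge1$ and $\varepsilon\in(0,1]$.
>
> Start with $x=s=\mathbf e$ and $\mu=1$. While $n\mu>\varepsilon$, perform an *outer iteration*:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (2) and move to a minimizer of $\Psi$ among the strictly feasible points in that direction.

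**Definition 2.1.** A function $\psi\in C^\infty(0,\infty)$ is an *admissible kernel* if $\psi(1)=\psi'(1)=0$, $\psi(t)\to\infty$ as $t\downarrow0$, and $\psi_b(t)=\psi(t)-(t^2-1)/2$ is convex and nonincreasing. We put

$$F(w)=\frac{2\sqrt w\,\psi'(\sqrt w)}{\psi''(1)},\qquad T(w)=w-F(w).$$

Two kernels are *tangent* if their functions $F$ have the same Taylor series at $1$. Compactness of a family refers to locally uniform convergence of the functions and all their derivatives.

For an admissible kernel, $\psi(t)\ge(t-1)^2/2$ and $F'(1)=1$. Moreover, $F(w)$ has the sign of $w-1$, and $F(w)\le2w$.

**Lemma 2.2.** *Distinct real-analytic admissible kernels are not tangent. All kernels in [6, Table 1] are admissible and real-analytic.*

*Proof.* Tangent analytic kernels are proportional. They are then equal, because $\psi'(t)/t\to1$ as $t\to\infty$. For the kernels in the table, $-\psi_b'(t)$ is, in order,

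$$e^{1/t-1},\quad \frac1t,\quad e^{3\tan\frac{\pi}{2+2t}-3},\quad \Big(\frac{2u}{\pi\sin u}\Big)^2,\quad \Big(\frac{4u'}{\pi\cos(u'-\pi/4)}\Big)^2,\quad \frac{t+1}{2t^2},\quad e^{5p\tan\frac{\pi(1-t)}{2+4t}},$$

where $u=\pi/(1+t)$ and $u'=3\pi/(4+8t)$. Each is analytic, positive, decreasing in $t$, equal to $1$ at $t=1$, and not integrable at $0$. □

Put $B=1/(1-\theta)$. A *weighted system* consists of positive integer weights $m_i$, a matrix $M$ with $m_iM_{ij}=-m_jM_{ji}$, and positive vectors with $x^0s^0=B\mathbf e$. Its states satisfy $s=s^0+M(x-x^0)$. In the $k$th outer iteration we use $\mu=\mu_k:=B^{1-k}$ and

$$w=\frac{xs}\mu,\qquad \Psi=\sum_im_i\psi(\sqrt{w_i}),\qquad \Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu F(w). \tag{3}$$

We call the numbers $w_i$ the *products*. Since $\sum m_i\Delta x_i\Delta s_i=0$, the direction exists uniquely, and

$$\sum_im_iw_i\Big[\Big(\frac{\Delta x_i}{x_i}\Big)^2+\Big(\frac{\Delta s_i}{s_i}\Big)^2\Big]=\sum_im_i\frac{F(w_i)^2}{w_i}. \tag{4}$$

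Along the direction, $\sum m_iw_i$ is affine and each $\sqrt{w_i}$ is concave. Hence $\Psi$ is convex in the step size.

**Lemma 2.3.** *Given a weighted system and an integer $\gamma\ge1$, there is an LO problem with $n=2\gamma\sum m_i$ variables, full row rank and $x=s=\mathbf e$ feasible, such that for every admissible kernel Algorithm 1 reproduces the exact line search iteration (3) with threshold $\tau/(2\gamma)$.*

*Proof.* Divide $x$ by $x^0$, $s$ by $s^0$ and $\mu$ by $B$. The matrix becomes $M'_{ij}=M_{ij}x_i^0x_j^0/B$. Replace index $i$ by $\gamma m_i$ copies, and give the entry $M'_{ij}/(\gamma m_j)$ to each pair of copies of $i$ and $j$. The resulting matrix $\hat M$ is skew-symmetric.

Take $A=[-\hat M,\ I]$, $b=\mathbf e-\hat M\mathbf e$ and $c=(b,0)$. A replicated state gives the primal point $(x,s)$ and the dual slack $(s,x)$. By uniqueness, the direction (2) is a positive multiple of the replicated direction (3). The proximity function is multiplied by $2\gamma$. □

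We work only with weighted systems from now on, and reuse the letters $b$ and $c$. Fix $\theta$ and two nonempty compact families $\mathcal A,\mathcal B$ of admissible kernels such that no member of $\mathcal A$ is tangent to a member of $\mathcal B$. All estimates are uniform over $\mathcal A\cup\mathcal B$. The letter $C$ denotes constants, not always the same, that depend only on these data.

## 3. Estimates for the exact step size

When $s$ is nearly constant and the products are nearly equal, the exact step size is nearly independent of the weights. Put

$$\alpha_B=\frac{B-1}{F(B)},\qquad \alpha_1=1,\qquad \|\xi\|_m^2=\sum_im_i\xi_i^2.$$

For $t_0\in\{B,1\}$, let $D_i=\max\{|w_i-t_0|,|\Delta s_i|/s_i\}$ and $D=\max_iD_i$.

**Lemma 3.1.** *There are constants $0<\delta_B\le\delta_1\le1/10$, independent of the weighted system, with the following property. Suppose that $w\ne\mathbf e$ and $D\le\delta_{t_0}$, and let $\alpha$ be an exact step size.*

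*(a) We have $\|w^+-\mathbf e\|_\infty\le\delta_1$. If $t_0=1$, then also*

$$\|w^+-\mathbf e\|_\infty\le CD^2\le D/2,\qquad \|w^+-\mathbf e\|_m\le\tfrac12\|w-\mathbf e\|_m.$$

*(b) If the indices outside a nonempty set $J$ have total weight $m'$, then*

$$|\alpha-\alpha_{t_0}|\le C\Big(\max_{i\in J}D_i+\frac{\sqrt{m'}}{\|w-\mathbf e\|_m}\Big).$$

*Proof.* Write $\xi=w-\mathbf e$ and $\alpha^*=\alpha_{t_0}$. For small $D$, both choices of $t_0$ give $|F(w_i)-\xi_i/\alpha^*|\le CD_i|\xi_i|$. After a step of size $\alpha$, the products are

$$w(\alpha)=w-\alpha F(w)+\alpha^2\Delta x\Delta s/\mu.$$

Thus, for $0\le\alpha\le2\alpha^*$,

$$w(\alpha)-\mathbf e=(1-\alpha/\alpha^*)\xi+r(\alpha),\qquad |r_i(\alpha)|\le CD_i\big(|\xi_i|+|\Delta x_i|/x_i\big). \tag{5}$$

Since $|\Delta x_i|/x_i\le C|\xi_i|+D_i$, we have $\|r\|_\infty\le CD$, and $\|r\|_\infty\le CD^2$ if $t_0=1$. Let $\epsilon$ be the minimum of $D$ and the expression in parentheses in (b). By (4), $\|r\|_m\le C\epsilon\|\xi\|_m$.

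For small $D$ and $0\le\alpha\le(1+\frac1{4B})\alpha^*$, all products lie in $[1/2,B+1]$. These steps are therefore strictly feasible, and $\Psi$ lies between two constant multiples of $\|w(\alpha)-\mathbf e\|_m^2$. If $\epsilon>0$, then for a large constant $C'$ the values of $\Psi$ at $(1\pm C'\epsilon)\alpha^*$ exceed its value at $\alpha^*$. By convexity, every minimizer satisfies $|\alpha-\alpha^*|\le C\epsilon$. This is also clear if $\epsilon=0$, which proves (b).

Substituting this bound in (5) gives (a), provided that we choose first $\delta_1$ and then $\delta_B$ small enough. □

## 4. A subsystem that recognizes the kernel function

### 4.1. Ideal circuits

We first describe a formal model, which Section 4.2 approximates by weighted systems.

A *circuit* of order $\nu$ has gates $g=1,\dots,G$ and a state $z=(t,(X_{g,i}))$, where $1\le i\le\nu$ and $t>0$. A *signal* is an affine function of $\mu z$. Gate $g$ has an input signal $u_g$ that involves only $t$ and earlier gates. With a formal variable $\zeta$, put

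$$X_g=t+\sum_{i=1}^\nu X_{g,i}\zeta^i,\qquad S_g=1+\zeta u_g.$$

The *ideal direction* $V(z)=\Delta z$ is defined by

$$\Delta t=-F(t),\qquad S_g\Delta X_g+X_g\Delta S_g\equiv-F(X_gS_g)\pmod{\zeta^{\nu+1}}, \tag{6}$$

where $F$ is expanded about $t$. These equations are solved by forward substitution. The field $V$ and its derivatives in $z$ are continuous in $z$, $\psi$ and $\mu\in[0,1]$. We write $V_Y$ for the derivative of a signal $Y$ along $V$.

The *center* $z^*(\mu)$ is given by $t=1$ and $X_gS_g\equiv1$. The *ideal run* of outer iteration $k$ has $\mu=\mu_k$ and starts at time $0$ from $Bz^*(\mu_{k-1})$. Its first step has size $\alpha_B$, and its later steps have size $1$. From time $1$ on, we have $t=1$ and

$$S_gX_g^+\equiv T(X_gS_g)-X_g(S_g^+-S_g). \tag{7}$$

We record three consequences.

**(F1)** Since $T(1+\xi)=1+O(\xi^2)$, a gate whose input is constant from time $\ell\ge1$ satisfies $X_gS_g\equiv1$ from time $\ell+\nu$. Hence the run reaches the center by time $1+G\nu$.

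**(F2)** Up to quadratic terms, (6) is Newton's method for the equations of the center. Hence $|z+V(z)-z^*|=O(|z-z^*|^2)$.

**(F3)** When $t=1$, the quantity $\Delta X_{g,i}+X_{g,i}$ depends only on earlier coordinates. By induction on the coordinates, sequences of steps of total size at most $1/4$ from a bounded set of such states are uniformly bounded.

**Lemma 4.1.** *For every $\delta>0$, there are a circuit, signals $Y,U$ and a time $L$ with the following properties.*

*(a) If $\psi\in\mathcal A$, then $|Y|+|V_Y|\le\delta$ at all states of all ideal runs.*

*(b) If $\psi\in\mathcal B$, then in the first outer iteration $Y=0$ at times $0,\dots,L$, $U\ge0.98$ at time $L$, and $U=0$ at $z^*(1)$. If the run is continued from time $L$ with arbitrary step sizes, then*

$$t=1,\qquad V_U=-U,\qquad V_Y=30U^2-Y. \tag{8}$$

*Proof.* **Step 1: polynomials in $\mu$.** Put $P_1=\mu t$. Let $P_{j+1}=-\mu X_1$, where $X$ belongs to a new gate with input $P_j$. For a gate with input $u$, the coefficient of $\zeta$ in (6) reads

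$$\Delta X_1+u\Delta t+t\Delta u=-F'(t)(X_1+tu).$$

So the first step follows the product rule, and every later step ends with $X_1=-tu$. By induction and linear combination, every polynomial $P$ gives a signal whose values in outer iteration $k$, at times $0$, $1$ and $\ell\ge2$, are

$$P(\mu_{k-1}),\qquad P(\mu_{k-1})+P'(\mu_{k-1})(\mu_k-\mu_{k-1}),\qquad P(\mu_k). \tag{9}$$

Let $u$ be the signal of $P=\tilde P/\tilde P(1)$, where

$$\tilde P(\mu)=1-(\mu/B)^j(1+j-j\mu/B).$$

Since $P(B)=P'(B)=0$, its values in the first outer iteration are $0,0,1,1,\dots$. In all later outer iterations, its values tend uniformly to $1$ as $j\to\infty$. We choose $j$ in Step 4. Steps 2 and 3 concern the first outer iteration, where $\mu=1$.

**Step 2: reading the kernel.** Let $\mathcal J(\psi)=(\mathcal J_3,\dots,\mathcal J_\nu)$ consist of the coefficients of $\zeta^3,\dots,\zeta^\nu$ in $T(1-\zeta^2)$. By compactness and the absence of tangent pairs, we can choose $\nu$ so that $\mathcal J(\mathcal A)$ and $\mathcal J(\mathcal B)$ are disjoint.

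Add a *probe gate* with input $u$, and define signals $W_i=\mu(X_i+X_{i-1})$ for $2\le i\le\nu$. They vanish at times $0$ and $1$. Afterwards they are the corresponding coefficients of $XS$. By (7), $XS$ equals $1-\zeta^2$ at time $2$, and each further step applies $T$.

Call a signal a *pulse* at time $\ell$ if it vanishes at all other times, and call its value at that time its height. Then $-W_2$ is a pulse of height $1$ at time $2$. For $i\ge3$, $W_i$ vanishes up to time $2$ and equals $\mathcal J_i(\psi)$ at time $3$.

**Step 3: multiplication.** Let a signal $a$ vanish at times $0$ and $1$. Feed it to a new *squaring gate* and put $\operatorname{Sq}(a)=\mu X_2$. By induction, (7) gives $X_1=-a$ and

$$\operatorname{Sq}(a)^+=2aa^+-a^2.$$

Hence $a*b=\frac14(\operatorname{Sq}(a+b)-\operatorname{Sq}(a-b))$ satisfies

$$(a*b)^+=ab^++a^+b-ab.$$

It follows that $(-W_2)*W_i$ is a pulse of height $\mathcal J_i$ at time $3$, for $i\ge3$. Also, if $a$ and $b$ are pulses at time $\ell\ge2$, then $-(a*b)$ is a pulse at time $\ell+1$ whose height is the product of their heights. So any polynomial in $\mathcal J$ is the height of a pulse at any sufficiently late time.

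By the Weierstrass theorem, choose a polynomial $Q$ with $Q\ge0.99$ on $\mathcal J(\mathcal B)$ and $60Q^4\le\delta$ on $\mathcal J(\mathcal A)$. Construct a pulse $U_0$ of height $Q(\mathcal J)$ at a time $L-1\ge\nu+2$. With two final gates, put

$$U=-\operatorname{Sq}(U_0),\qquad Y=-30\operatorname{Sq}(U).$$

These are pulses of heights $Q^2$ and $30Q^4$ at times $L$ and $L+1$. This proves (a) for the first outer iteration, and the first sentence of (b).

**Step 4: later outer iterations.** The probe and the squaring gates do not depend on $j$. By (F1), they reach their center in a number of steps independent of $j$. Their states depend continuously on $\psi$, on $\mu\in[0,1]$ and on the three values (9).

If these values all equal $1$, then the probe satisfies $XS\equiv t$ throughout. All $W_i$ then vanish, and so does $Y$. Thus (a) holds for large $j$.

**Step 5: arbitrary steps.** At time $L$, the gates of Steps 1 and 2 are at their center, and they remain there. Every squaring gate except the last two has zero input at times $L-1$ and $L$. It therefore has $X_1=X_2=0$ at time $L$. By (6) and induction on the gates, this persists for any step sizes.

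The second last gate has zero input and $X_1=0$, so $V_U=-U$. In the last gate, the linear relation $X_1=-U$ persists. The coefficient of $\zeta^2$ in (6) then gives

$$\Delta X_2=2UV_U-(X_2-U^2)=-U^2-X_2,$$

which proves (8). □

### 4.2. Realization by a weighted system

Fix a circuit with a signal $Y$, and a small $\kappa>0$. Introduce the *base variables*

$$x_0=\mu t,\quad s_0=1,\qquad x_{g,c}=\mu X_g(c\kappa),\quad s_{g,c}=S_g(c\kappa)\qquad(c=1,\dots,\nu).$$

By polynomial interpolation, $\mu z\mapsto x$ is a linear isomorphism. Thus $s$ is an affine function of $x$, with a strictly block lower triangular matrix $M_0$. Let $(x^0,s^0)$ be the solution of $xs=B\mathbf e$ in this triangular system, and write $Y=Y^0+\lambda^T(x-x^0)$.

For a large integer $R$, give weight $R^G$ to $x_0$ and weight $R^{G-g}$ to each variable of gate $g$. Let $\Omega$ be the diagonal matrix of these weights. We replace the triangular relation by

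$$s=s^0+M(x-x^0)+\Omega^{-1}\lambda f,\qquad M=M_0-\Omega^{-1}M_0^T\Omega. \tag{10}$$

Then $\Omega M$ is skew-symmetric, and $M\to M_0$ as $R\to\infty$. The scalar $f$ will be the force exerted by the walls. For now, $f$ and $\Delta f$ are parameters.

**Lemma 4.2.** *Let $\mathcal Z\subset\{t>0\}$ be compact and let $\sigma>0$. There are $\kappa,R$ and constants $\eta,C_*>0$ such that $x^0$, with $\mu=B$, corresponds to a state within $\sigma$ of $z^*(B)$. Moreover, for $z\in\mathcal Z$, $0<\mu\le1$, $|f|\le\eta$ and any $\Delta f$, the base variables are positive and their direction satisfies:*

*(a) $|w_i-t|\le\sigma$ and $|\Delta s_i|/s_i+|\Delta z-V(z)|\le\sigma+C_*|\Delta f|$;*

*(b) $|\Delta z|\le C_*\max_i|\Delta x_i|/x_i$;*

*(c) if $\max_i|w_i-1|\le\eta$, then $|z-z^*(\mu)|\le\sigma$.*

*Proof.* In the triangular system, $\Delta X_g$ is the polynomial that interpolates

$$\frac{-F(X_g(\zeta)S_g(\zeta))-\zeta X_g(\zeta)\Delta u_g}{S_g(\zeta)}$$

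at $\zeta=0,\kappa,\dots,\nu\kappa$. As $\kappa\to0$, the interpolant tends to the Taylor polynomial. By induction on $g$, we get $\Delta z\to V(z)$, uniformly in $z\in\mathcal Z$, $\mu\in[0,1]$ and $\psi$. Also, $s_i-1$, $w_i-t$ and $\Delta s_i$ are $O(\kappa)$. Interpolating $1/S_g$ shows in the same way that the unique solution of $w=\mathbf e$ tends to $z^*(\mu)$, uniformly for $\mu\in[0,B]$.

Fix a small $\kappa$. Written in terms of $z$ and $\Delta z$, the equations depend continuously on $1/R$ and $f$, uniformly for $\mu\in[0,1]$. The direction equations are linear in $(\Delta z,\Delta f)$. At $1/R=f=0$, their matrix is invertible, since in the variables $\Delta x/\mu$ it is triangular with diagonal $s$. This gives (a) for large $R$ and small $\eta$.

Part (b) holds because $x/\mu$ is bounded and depends linearly and invertibly on $z$. For (c), compactness shows that in the triangular system $\max_i|w_i-1|$ has a positive lower bound where $|z-z^*(\mu)|\ge\sigma$. This persists for large $R$ and small $|f|$. □

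## 5. The walls

Let $K\ge2$ and put

$$\Lambda=\Lambda_0K,\qquad N=\lceil N_0K^2\log K\rceil,\qquad h_k=1+k/K\quad(k=1,\dots,K),$$

where the constants $\Lambda_0,N_0\ge1$ are chosen later. Multiply all base weights by $N$.

*Wall $k$* has two complementary pairs $(a_k,\bar a_k)$ and $(\bar b_k,b_k)$, each of weight $1$. In each pair, the first member is the $x$-variable. The pairs are linked to the base by (10) and

$$\bar a_k+\bar b_k=\Lambda,\qquad b_k-a_k=h_k-Y,\qquad f=\frac1N\sum_k(\bar b_k-\bar b_k^0). \tag{11}$$

The starting value $\bar b_k^0$ is the root in $(0,\Lambda)$ of $B/\bar b-B/(\Lambda-\bar b)=h_k-Y^0$. We take $a_k^0=B/\bar a_k^0$, so that $a_k^0\bar a_k^0=b_k^0\bar b_k^0=B$.

The coefficient of a base variable $x_i$ in $b_k$ is $-\lambda_i$, and that of $\bar b_k$ in $s_i$ is $\lambda_i/(N\Omega_{ii})$. Hence (10) and (11) define a weighted system. Note that $|f|\le K\Lambda/N\to0$ as $K\to\infty$.

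Consider a step of size $\alpha$, and omit the wall index. Write

$$w=\frac{a\bar a}\mu,\quad w'=\frac{b\bar b}\mu,\quad E=-\alpha\frac{F(w)}w,\quad E'=-\alpha\frac{F(w')}{w'},$$

so that $E,E'\ge-2\alpha$. With $\beta=b^+/b-1$ and $\chi=\bar a^+/\bar a-1$, equation (3) says

$$a^+/a=1+E-\chi,\qquad \bar b^+/\bar b=1+E'-\beta. \tag{12}$$

Putting $\rho=a/b$ and $\rho'=\bar b/\bar a$, we obtain from (11)

$$\chi=-\rho'(E'-\beta),\qquad (1+\rho\rho')\beta=\rho E+\rho\rho'E'-\frac{Y^+-Y}b. \tag{13}$$

In the next two lemmas, $\mu=1$. We consider consecutive strictly feasible steps whose sizes $\alpha_\ell$ are arbitrary positive numbers with sum at most $1/4$. We write $d_\ell=Y^{\ell+1}-Y^\ell$. The first lemma bounds the total reaction of the walls on the base.

**Lemma 5.1.** *If there are at most $K$ steps and $a_k,b_k\le K^3$ throughout, then*

$$\sum_\ell|f^{\ell+1}-f^\ell|\le\frac{C\Lambda_0}{N_0}\Big(1+\sum_\ell|d_\ell|\Big).$$

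*Proof.* Call step $\ell$ *far* from the wall at $h$ if $|h-Y^\ell|\ge4|d_\ell|+1/K$, and *near* otherwise. A step is near at most $8K|d_\ell|+3$ walls, and it changes each $\bar b$ by at most $\Lambda$.

Consider a maximal run of far steps for one wall. The sign of $h-Y$ is constant during the run. Exchanging $(a,\bar a)$ with $(b,\bar b)$ if necessary, assume that $h>Y$, so that $b>a$. Put $u=|d_\ell|/(h-Y^\ell)\le1/4$.

If $\bar b^+\le\bar b$, then (12) gives $b^+/b\ge1-2\alpha+(\bar b-\bar b^+)/\Lambda$. Otherwise $\bar a$ decreases, so $a^+\ge(1-2\alpha)a$, and (11) gives $b^+/b\ge1-2\alpha-u$. Since $2\alpha+u\le3/4$, both cases yield

$$\log\frac{b^+}b\ge\frac{\max\{\bar b-\bar b^+,0\}}{2\Lambda}-4\alpha-2u.$$

The run starts with $b\ge1/K$ and ends with $b\le K^3$. The total increase of $\bar b$ exceeds its total decrease by at most $\Lambda$. Therefore the variation of $\bar b$ during the run is at most $C\Lambda(\log K+\sum u)$.

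Over all walls, there are at most $CK(1+\sum|d_\ell|)$ near steps and far runs. For a fixed step, the sum of $u$ over the far walls is at most $2K(1+\log K)|d_\ell|$. Adding these bounds and dividing by $N$ proves the lemma. □

**Lemma 5.2.** *The following holds if the constant $\Lambda_0$ is large enough in terms of $\mathcal A\cup\mathcal B$. Suppose that initially $|Y|\le1/10$ and all wall products lie in $[1/2,2]$, that finally $Y=2$, and that $\sum_{d_\ell<0}|d_\ell|\le1/400$. Then there are more than $K/10$ steps.*

*Proof.* Suppose that there are at most $K/10$ steps. Note that $\sum|d_\ell|\le3$. Discard the wall at $h$ if, for some $\ell$, either

- $|h-Y^{\ell+1}|<1/K+|d_\ell|/100$, or
- $d_\ell<0$ and $|h-Y^\ell|<8|d_\ell|$.

The first condition discards at most $\sum(3+K|d_\ell|/50)\le0.36K$ walls. The second discards at most $K/10+16K/400=0.14K$. So at least $K/2$ walls remain.

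For a remaining wall, its *crossing step* is the first step that ends with $Y\ge h$. Up to the start of that step, $h-Y\ge1/K$. In each earlier step,

$$u_\ell:=\frac{d_\ell}{h-Y^\ell}\in\Big[-\frac18,\frac{100}{101}\Big].$$

For fixed $\ell$, comparison with an integral bounds the sum of these $u_\ell^2$ over the walls by $1+K|d_\ell|$. The sum over all steps is at most $4K$. Hence some remaining wall has $\sum_\ell u_\ell^2\le8$, and we fix it.

Put $w_{\min}=e^{-110}$ and $w_{\max}=2+\max_{\psi}\max_{[w_{\min},1]}|F|$. We claim that both products of this wall lie in $[w_{\min},w_{\max}]$ up to the start of its crossing step.

As long as they do, $|E|,|E'|\le C\alpha$. Also $b\ge1/K$ gives $\bar b\le w_{\max}K\le\Lambda/2$. Thus $a\le C/\Lambda$ and $\rho,\rho'\le C/\Lambda_0$. Since $d_\ell/b=(1-\rho)u_\ell$, equation (13) gives

$$|\beta+u_\ell|+|\chi|\le\frac C{\Lambda_0}(|u_\ell|+\alpha_\ell).$$

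For large $\Lambda_0$, both $\beta$ and $\chi$ therefore lie in $[-0.995,1/4]$, and the sum of their squares over these steps is at most $20$. By (12),

$$\frac{(w')^+}{w'}=(1+\beta)(1+E'-\beta)\ge(1-\beta^2)(1-3\alpha)\ge e^{-5\beta^2-6\alpha}.$$

So $w'$ stays above $\frac12e^{-102}>w_{\min}$. The same identity shows that $w'$ does not increase when $w'\ge1$. When $w'<1$, it gives $(w')^+\le1+\frac54\alpha|F(w')|\le w_{\max}$. The argument for $w$ is identical, with $\chi$ in place of $\beta$. The claim follows by induction.

In the crossing step, $Y^+\ge h+1/K$, because the wall was not discarded. Positivity of $b^+$ then requires $a^+>1/K$. But (12) and $\chi>-1$ give $a^+<(2+E)a\le C/\Lambda$. This is a contradiction for large $\Lambda_0$. □

## 6. Iteration complexity

We choose the constants in the following order.

1. Take $\delta_B,\delta_1$ from Lemma 3.1 and $\Lambda_0$ from Lemma 5.2. Choose $0<\tau_0\le1/2$ so that $\psi(\sqrt w)\le\tau_0$ implies $|w-1|\le\delta_B/B$.
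2. Take the circuit of Lemma 4.1 with $\delta=\delta_B/8$. Let $\mathcal Z\subset\{t>0\}$ be a compact convex set containing the $1/4$-neighborhoods of all ideal runs and of all continuations in Lemma 4.1(b) of total size at most $1/4$. It exists by (F1) and (F3).
3. Choose a small $\sigma$ and apply Lemma 4.2.
4. Choose a large $N_0$, and finally let $K$ be large.

Constants written $C_1$ may depend on the choices in items 1 and 2. Constants written $C_*$ may also depend on item 3. Neither kind depends on $N_0$ or $K$.

**Lemma 6.1.** *Let $\sigma$ be small and $K$ large. Suppose that $w\ne\mathbf e$, $z\in\mathcal Z$, $|t-t_0|\le\delta_B/2$, $|Y|\le1/10$ and $|V_Y|\le\delta_B/4$, and that all wall products are within $\delta_{t_0}$ of $t_0$. Then $D\le\delta_{t_0}$, and the exact step satisfies*

$$|z^+-z-\alpha_{t_0}V(z)|\le C_1\big(\sigma+|t-t_0|\,|V(z)|\big). \tag{14}$$

*If $t_0=1$, then also*

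$$D\le\|w-\mathbf e\|_\infty+C_*\|w-\mathbf e\|_m/\sqrt N. \tag{15}$$

*Proof.* Each wall has $b\ge0.9$, and hence $\bar b\le C$ and $\rho,\rho'\le C/\Lambda$. Applying the linear relations (12) and (13) to the direction gives

$$\frac{|\Delta b|}b,\ \frac{|\Delta\bar a|}{\bar a}\le\frac{|\Delta Y|}{0.9}+\frac C\Lambda\|w-\mathbf e\|_\infty,\qquad |\Delta f|\le\frac{CK}N(1+|\Delta Y|). \tag{16}$$

Lemma 4.2(a) gives $|\Delta Y|\le|V_Y|+C_1\sigma+C_*|\Delta f|$. For small $\sigma$ and large $K$, these inequalities imply $|\Delta Y|\le\delta_B/2$ and $C_*|\Delta f|\le\sigma$. Thus $D\le\delta_{t_0}$, the base indices have $D_i\le|t-t_0|+2\sigma$, and $|\Delta z-V(z)|\le2\sigma$.

Every base weight is at least $N$. By (4) and Lemma 4.2(b), the quantities $|\Delta z|$, $|\Delta Y|$ and the base ratios $|\Delta s_i|/s_i$ are at most $C_*\|w-\mathbf e\|_m/\sqrt N$. Together with (16), this proves (15).

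Finally, apply Lemma 3.1(b) with $J$ the set of base indices and $m'=2K$. It gives

$$|\alpha-\alpha_{t_0}|\,|\Delta z|\le C(|t-t_0|+2\sigma)|\Delta z|+C_*\sqrt{K/N}.$$

For large $K$, this implies (14). □

**Theorem 6.2.** *Let $\theta\in(0,1)$. Let $\mathcal A$ and $\mathcal B$ be nonempty compact families of admissible kernels such that no member of $\mathcal A$ is tangent to a member of $\mathcal B$. There is a constant $\hat C$, depending only on these data, with the following property. For every $\tau\ge1$ and every integer $K\ge\hat C$, there is an LO problem with full row rank, with $x=s=\mathbf e$ feasible, and with*

$$K\le n\le\hat C\tau K^2\log K,$$

*on which Algorithm 1 behaves as follows for every $\varepsilon\in(0,1]$.*

*(a) For every $\psi\in\mathcal A$, each outer iteration has at most $\hat C\log\log K$ inner iterations. The total is $O(\log\log n\,\log\frac n\varepsilon)$.*

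*(b) For every $\psi\in\mathcal B$, the first outer iteration has more than $K/10$ inner iterations. This number is $\Omega\big(\sqrt{n/(\tau\log n)}\big)$.*

*Proof.* Apply Lemma 2.3 to the system of Section 5 with $\gamma=\lceil\tau/(2\tau_0)\rceil$. The bounds on $n$ follow, and the threshold of the weighted system lies in $[\tau_0/2,\tau_0]$.

Suppose that an outer iteration ends at a state with $z\in\mathcal Z$. The wall products are then within $\delta_B/B$ of $1$. The base products are within $C/\sqrt N$ of $1$, so Lemma 4.2(c) gives

$$|z-z^*(\mu)|\le\sigma. \tag{17}$$

**Proof of (a).** We use induction on the outer iteration $k$. Assume that it starts within $B\sigma$ of $Bz^*(\mu_{k-1})$, with all wall products within $\delta_B$ of $B$. This holds for $k=1$.

Compare the actual iterates with the ideal ones. While their distance $e_\ell$ is small, Lemmas 4.1(a) and 3.1(a) ensure the hypotheses of Lemma 6.1. Here $t_0=B$ in the first step and $t_0=1$ afterwards. By (14) and the Lipschitz continuity of $V$,

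$$e_{\ell+1}\le C_1(e_\ell+\sigma).$$

Hence $e_\ell\le C_1\sigma$ up to time $1+G\nu$, when the ideal run is at the center.

By (14) and (F2), a step from the ball $|z-z^*|\le r_0$ ends within $C_1(\sigma+r_0^2)$ of $z^*$. Choose first $r_0$ and then $\sigma$ small. The iterates then enter this ball and remain in it until the outer iteration ends, and Lemma 6.1 applies to every step. By (17), the induction hypothesis holds for $k+1$.

It remains to count the steps. Put $e_\infty=\|w-\mathbf e\|_\infty$ and $e_m=\|w-\mathbf e\|_m/\sqrt N$, so that $e_m\le C_*e_\infty$. After the first step, Lemma 3.1(a) and (15) give

$$e_m^+\le\tfrac12e_m,\qquad e_\infty^+\le\tfrac12e_\infty+C_*e_m,\qquad e_\infty^+\le C_*e_\infty^2.$$

The first two inequalities bring $e_\infty$ below any fixed constant in a number of steps independent of $K$. The third then gives $e_\infty\le1/N$ after $O(\log\log N)$ further steps. At that point $\Psi\le C_*/N\le\tau_0/2$. There are $O(\log\frac n\varepsilon)$ outer iterations, which proves (a).

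**Proof of (b).** By Lemma 4.1(b), the same comparison applies to the first $L$ steps of the first outer iteration. The ideal states up to time $L$ are bounded away from $z^*(1)$, since they lead to $U\ge0.98$, whereas the center is a fixed point with $U=0$. For small $\sigma$, (17) shows that the outer iteration does not end by time $L$. At time $L$, the actual state is within $C_1\sigma$ of the ideal one, $|Y|\le1/10$, and all wall products lie in $[1/2,2]$.

Suppose that the outer iteration ends within $K/10$ further steps. Number these steps from $0$. Cut the sequence, shortening its last step if necessary, as soon as $Y$ reaches $2$ or the sum of the step sizes reaches $1/4$.

We first check the hypothesis of Lemma 5.1. Since $\Psi$ does not increase, $\sum m_iw_i\le C_*N$. Skew-symmetry gives, for the starting point $(x^0,s^0)$ of the algorithm,

$$\sum_im_i(x_is_i^0+x_i^0s_i)=\sum_im_i(w_i+B)\le C_*N.$$

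As $\bar a_k^0,\bar b_k^0\ge1/3$, it follows that $a_k,b_k\le K^3$ for large $K$.

Let $\bar z^\ell$ be the ideal continuation from time $L$ with the same step sizes. By (8), $U(\bar z^\ell)\ge0.98\cdot\frac34=0.735$. Put $\Sigma_\ell=\sum_{j<\ell}|f^{j+1}-f^j|$. We prove by induction that

$$|z^\ell-\bar z^\ell|\le C_1\sigma,\qquad C_*\Sigma_\ell\le\sigma, \tag{18}$$

with constants independent of $\ell$.

Assume (18) at the indices $j<\ell$. Lemma 4.2(a) gives

$$|z^{j+1}-z^j-\alpha_jV(z^j)|\le\sigma\alpha_j+C_*|f^{j+1}-f^j|. \tag{19}$$

By (8), $V_Y(z^j)\ge30(0.735)^2-2-C_1\sigma$. For small $\sigma$, therefore,

$$d_j\ge12\alpha_j-C_*|f^{j+1}-f^j|. \tag{20}$$

So the total decrease of $Y$ is at most $C_*\Sigma_\ell$, and $\sum_{j<\ell}|d_j|\le2.1+2C_*\Sigma_\ell$. Lemma 5.1 now yields

$$\Sigma_\ell\le\frac{C\Lambda_0}{N_0}(3.1+2C_*\Sigma_\ell).$$

For large $N_0$, this proves the second inequality in (18). The first follows from (19) and the discrete Gronwall inequality, because $\sum\alpha_j\le1/4$.

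Summing (20) gives $12\sum\alpha_j\le2.1+\sigma$, so the total step size does not reach $1/4$. By (18), $U$ stays above $1/2$. Thus (17) fails, and the outer iteration cannot have ended within the sequence.

The sequence was therefore cut at $Y=2$. It has at most $K/10$ steps, and the total decrease of $Y$ is at most $\sigma\le1/400$. This contradicts Lemma 5.2. □

**Corollary 6.3.** *Fix $\theta\in(0,1)$ and $\tau\ge1$. Divide a finite set of real-analytic admissible kernels into two nonempty groups. There are LO problems with arbitrarily large $n$ on which Algorithm 1 needs $O(\log\log n\,\log\frac n\varepsilon)$ iterations with each kernel of the first group and $\Omega(\sqrt{n/\log n})$ with each kernel of the second.*

*Proof.* Combine Lemma 2.2 and Theorem 6.2. □

In particular, any one of the eleven kernels tested in [6] can be the only fast one among them, or the only slow one.

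For the kernels (1) with fixed $p$, the gap is sharp up to logarithmic factors. An exact step decreases $\Psi$ at least as much as the default step of [6]. Hence each outer iteration has $O(\sqrt n\log^2n)$ inner iterations, by [6, (36)].

The last result concerns the choice of $p$ from sample problems, in the model of Gupta and Roughgarden [8].

**Corollary 6.4.** *Fix $\theta\in(0,1)$, $\tau\ge1$, an integer $r\ge1$ and $\delta\in(0,1)$, and let $K$ be large. Consider any rule that selects $p\in[1,2]$ from $r$ sample problems. There is a distribution on LO problems with $O(K^2\log K)$ variables for which Algorithm 1 with the kernels (1) satisfies:*

*(a) one value of $p$ needs $O(\log\log K)$ inner iterations per outer iteration on every problem in the support;*

*(b) with probability at least $1-\delta$, the value selected from $r$ independent samples needs more than $K/10$ iterations on a further independent sample.*

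*Proof.* Choose points $p_1,\dots,p_q\in[1,2]$ with small disjoint open neighborhoods $O_i$, where $q\ge(2/\delta)^{r+1}$. For each nonempty $I\subset\{1,\dots,q\}$, Theorem 6.2 gives a problem on which the $p_i$ with $i\in I$ are fast and all $p\in[1,2]\setminus\bigcup_{i\in I}O_i$ are slow.

Let $\mathcal D_i$ be the distribution in which $I$ contains $i$, and contains each other index independently with probability $\delta/2$. Then (a) holds with $p_i$.

Choose $i$ uniformly at random. Given the $r$ sampled sets, $i$ is uniform on their intersection. The size of the intersection is $1+\operatorname{Bin}(q-1,(\delta/2)^r)$, and its reciprocal has mean at most $(2/\delta)^r/q\le\delta/2$. So the selected $p$ lies in $O_i$ with probability at most $\delta/2$. Otherwise it lies in at most one other $O_j$, and $j$ belongs to the new sample with probability $\delta/2$. Thus (b) holds on average over $i$, and hence for some $i$. □

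## 7. Conclusion

With exact line search and a fixed threshold, no real-analytic admissible kernel dominates another. Either of two such kernels can be faster by a factor $n^{1/2-o(1)}$ at any fixed accuracy. A claim that one of them is better in this setting must therefore refer to a class or a distribution of problems.

The result has limits. It does not cover the default step sizes approximated in the experiments of [6], or kernels that vary with $n$. The lower bound is polynomial for $\tau\le n^{1-c}$ with fixed $c>0$, but it says nothing for $\tau=\Theta(n)$. The problems are artificial and the constants are very large. Whether similar separations occur on structured problems, such as network flows, remains open.
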